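# Optimal Dominance Guarantees for Deterministic On-Line Covering Heuristics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A heuristic solution may be judged by how far its cost is from optimal, or by how many other solutions beat it. Berend and Skiena [2] developed the second measure for optimization problems over subsets. Their strongest guarantee for vertex cover concerns the matching, or edge insertion, heuristic, which scans the edges and takes both endpoints of any edge not yet covered. On graphs with $n$ vertices, this heuristic is beaten by $(1.839+o(1))^n$ covers in the worst case.

In this paper, we determine how far this bound can be improved by any heuristic of the same kind. Such a heuristic is *deterministic and on-line*: it sees the edges one at a time, covers each on arrival, and never withdraws a vertex. The best possible base is $\beta\approx1.7910$, the solution of

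$$\beta(\beta-1)=\sqrt{(\beta-1)\sqrt{\beta\sqrt{(\beta+1)\sqrt{(\beta+2)\cdots}}}}\;.$$

We also address a question raised in [2], of how dominance compares with approximation ratio. Off-line, the two goals cannot conflict, since one may run a heuristic for each and keep the smaller cover. On-line, we prove that they do conflict. The base $1.839$ is optimal if ratio 2 is required, and it can be lowered as soon as any larger ratio is allowed. Table 1 summarizes the results.

| Problem | Ratio required | Unavoidable | Achieved |
|---|---|---|---|
| Vertex cover | none, or 3 | $\Omega(\beta^n/\sqrt n)$ | $O(\beta^n/\sqrt n)$ |
| Vertex cover | $2$ | $\Omega(\gamma_{2,2}^n/\sqrt n)$ | $O(\gamma_{2,2}^n/\sqrt n)$ |
| Vertex cover | $\rho=2+\varepsilon$, $\varepsilon$ small | $\Omega(\gamma_{2,\rho}^n/\sqrt n)$ | $O\big((\gamma_{2,\rho}+e^{-\Omega(1/\varepsilon)})^n\big)$ |
| Set cover, frequency $k$ | $k$ | $\Omega(\gamma_{k,k}^n/\sqrt n)$ | $O(\gamma_{k,k}^n/\sqrt n)$ |
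| Set cover, frequency $k$ | none | $(2-(1+o_k(1))2^{-k-1})^n$ | $(2-(1-o_k(1))2^{-k-1})^n$ |

Table 1: Worst-case number of better solutions missed by deterministic on-line heuristics. The constants $\gamma_{k,\rho}$ are defined in Section 4.2, and $\gamma_{2,2}\approx1.8393$. The terms $o_k(1)$ tend to 0 as $k\to\infty$.

Our contributions, all for deterministic on-line heuristics, are as follows.

- We construct inputs on which any such heuristic for vertex cover misses $\Omega(\beta^n/\sqrt n)$ better covers, whatever its running time. A heuristic which stores one number per vertex meets this bound up to a constant factor.

- We show that the matching heuristic is optimal, up to a constant factor, among heuristics of ratio 2. Its base $1.839$ is the real root of $x^3=x^2+x+1$. It is likewise optimal among heuristics of ratio $k$ for set cover in which each element lies in exactly $k$ sets.

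- We determine the best base for vertex cover at ratio $2+\varepsilon$, up to an error exponentially small in $1/\varepsilon$. Reaching the base $\beta$ requires a ratio above $2.16$, and ratio 3 suffices.

- For set cover of large frequency $k$, we find the asymptotic distance of the best base from 2. It is about $k/2$ times the distance achieved by the matching heuristic.

The lower bounds need no complexity assumption. They do not apply to off-line or randomized heuristics. The exact trade-off for ratios between 2 and 3 remains open.

Section 2 fixes the model. Section 3 gives two general tools for counting better solutions, and Section 4 applies them to vertex cover and set cover.

### 1.1 Previous Work

Dominance analysis grew out of work on the traveling salesman problem, notably that of Glover and Punnen [6]. It was extended to other problems by Gutin, Vainshtein and Yeo [7] and by Alon, Gutin and Krivelevich [1].

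The closest work is [2] and its journal version with Twitto [3], which also contains hardness results. We know of no published heuristic for vertex cover with a base below $1.839$. We borrow two ideas from the analysis in [2]. Upper bounds are proved by discarding the edges which did not affect the heuristic, and bad instances are padded with isolated vertices.

On-line vertex cover has mainly been studied through its ratio. Wang and Wong [11] treat vertex arrivals. For edge arrivals, Tang and Zhang [9] recently proved that ratio 2 is optimal even for fractional and randomized algorithms. Other measures of on-line performance are discussed in [5].

Several of our tools are standard: the recursion for weighted independent sets in trees (see Weitz [12]), binomial trees [10], and a conditioning argument of Boppana and Spencer [4].

## 2 Definitions

An instance consists of a set $V$ of $n$ vertices and a sequence of *edges*, each a $k$-element subset of $V$. A *cover* is a set of vertices meeting every edge, and $\tau$ denotes the least size of a cover. The case $k=2$ is vertex cover. In general this is set cover of *frequency* $k$, with vertices representing sets and edges representing elements.

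Throughout, a *heuristic* $H$ is deterministic and on-line. It knows $V$ and maintains a set $C$, initially empty. After each edge arrives, it may *take* any vertices into $C$, and $C$ must then cover all edges so far. It cannot remove vertices and is not told when the input ends. We write $U=V\setminus C$.

The heuristic has *ratio* $\rho$ if $|C|\le\rho\tau+c_0$ on all inputs, for some constant $c_0$ independent of $n$. The ratios we prove for specific heuristics hold with $c_0=0$. An edge is *active* if it is disjoint from $C$ on arrival. A heuristic is *lazy* if it takes one vertex of each active edge and nothing else.

The *blackball number* $B_H(n)$ is the maximum, over all inputs, of the number of covers smaller than $C$. As in [2], a cover dominates all infeasible sets and all covers at least as large as itself. Thus the dominance guarantee of $H$ is exactly $2^n-B_H(n)$.

A set is *independent* if it contains no edge. By complementation, the covers smaller than $C$ correspond to the independent sets larger than $U$. For $\lambda>0$, give a set $I$ the *weight* $\lambda^{|I|}$. Let $Z_F(\lambda)$ be the total weight of the independent sets of a graph or hypergraph $F$. A *random independent set* is drawn with probability proportional to its weight.

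Suppose that $F$ consists of $V$ and some of the input edges, that $X$ is a random independent set of $F$, and that $\lambda>1$. Deleting edges preserves independence, so the number of covers smaller than $C$ is at most

$$Z_F(\lambda)\sum_{j>|U|}\lambda^{-j}\,P(|X|=j)\ \le\ Z_F(\lambda)\,\lambda^{-|U|}.\tag{1}$$

## 3 General Bounds for On-Line Heuristics

Our first tool turns a small instance of large total weight into a blackball bound. The heuristic must be forced to take almost every vertex of the small instance.

**Theorem 1** *Fix $\lambda>1$, positive constants $\theta,K,c$, and an integer $u\ge0$. Put $\gamma=1+1/\lambda$. Suppose that for all large $m$ and all $n\ge m$ there is an input on $n$ vertices, with all edges inside a set $M$ of at most $m$ vertices, such that:*

1. *$H$ takes all but at most $u$ vertices of $M$;*
2. *the independent sets $I\subseteq M$ with $\big||I|-\theta m\big|\le K\sqrt m$ have total weight at least $c\gamma^m$.*

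*Then $B_H(n)=\Omega(\gamma^n/\sqrt n)$.*

**Proof:** Let $m=\lfloor n/(1+\theta(1+\lambda))\rfloor$ and $N=n-m$, so that $N/(1+\lambda)=\theta m+O(1)$. Take a set $I$ as in condition 2, and put $j=|I|-u-1$. Add to $I$ all but $j$ of the vertices outside $M$. The result is an independent set of size $n-|M|+u+1>|U|$, and there are at least $\binom Nj$ ways to form it.

If $Y$ is binomial with parameters $N$ and $1/(1+\lambda)$, then
$$\binom Nj=\gamma^N\lambda^j\,P(Y=j).$$
Since $j$ is within $O(\sqrt N)$ of the mean of $Y$, Stirling's formula gives $P(Y=j)=\Omega(1/\sqrt n)$. Summing over $I$, we obtain $\Omega(\gamma^N\gamma^m/\sqrt n)$ distinct independent sets larger than $U$. ∎

Our second tool concerns lazy heuristics on graphs. When such a heuristic takes $v$ from an active edge $uv$, call $v$ a *child* of $u$. The active edges then form a rooted forest $F$ on $V$, whose roots are the vertices of $U$.

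Give each vertex a *score* $r_v$, initially $\lambda$. When $v$ becomes a child of $u$, update
$$r_u\leftarrow\frac{r_u}{1+r_v}.$$
Scores never increase, and the score of a vertex does not change after it is taken.

**Theorem 2** *Fix $\lambda>1$. For a lazy heuristic on a graph, the final scores satisfy*
$$Z_F(\lambda)=\prod_{v\in V}(1+r_v).\tag{2}$$
*The number of covers smaller than $C$ is at most $1.4^n+O\big(Z_F(\lambda)\lambda^{-|U|}/\sqrt n\big)$.*

**Proof:** In the subtree rooted at $v$, let $a_v$ and $b_v$ be the total weights of the independent sets omitting and containing $v$, respectively. Taking products over the children $w$ of $v$,
$$a_v=\prod_w(a_w+b_w),\qquad b_v=\lambda\prod_w a_w .$$
By induction $b_v/a_v=r_v$. Hence $a_v+b_v=(1+r_v)\prod_w(a_w+b_w)$, which gives (2). This part of the argument holds for every $\lambda>0$.

Now let $A,A'$ be a bipartition of $F$, and let $X$ be a random independent set. Condition on $X\cap A'$. Then $|X\cap A|$ is binomial with success probability $\lambda/(1+\lambda)$, with one trial for each vertex of $A$ having no neighbor in $X\cap A'$. The event that $|X|=j$ and $|X\cap A|\ge j/2$ requires at least $j/2$ trials and prescribes the number of successes. It therefore has probability $O(1/\sqrt j)$.

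The same holds with $A$ and $A'$ exchanged, so $P(|X|=j)=O(1/\sqrt j)$. Use this in (1) for $j\ge n/10$. The remaining terms count sets of size below $n/10$, of which there are at most $1.4^n$. ∎

## 4 Problem-Specific Analysis

We first treat vertex cover with no restriction on the ratio. We then impose a ratio, and finally turn to set cover of large frequency.

### 4.1 Vertex Cover

Let $J$ be a random variable with $P(J=j)=2^{-j-1}$ for $j\ge0$, so that $EJ=1$ and $EJ^2=3$. For $r\ge0$ define
$$h(r)=\exp E\ln(1+Jr)=\prod_{j\ge0}(1+jr)^{2^{-j-1}}.$$
This function is increasing, and smooth for $r>0$. It is concave, being a weighted geometric mean of affine functions. Jensen's inequality and the bound $\ln(1+x)\ge x-x^2/2$ give
$$1\le\frac{1+r}{h(r)}\le e^{3r^2/2}.\tag{3}$$

Since $h(1)<2$, the equation $h(\lambda)=1+1/\lambda$ has a unique solution, and it exceeds 1. Throughout this subsection, $\lambda\approx1.2642$ is that solution, and
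$$\beta=h(\lambda)=1+1/\lambda\approx1.7910 .$$
Substituting $\lambda=1/(\beta-1)$ gives the nested radical of Section 1.

The property of $h$ that drives both bounds is
$$(1+s)\,h\!\left(\frac r{1+s}\right)\le h(r)\,h(s)\qquad(r\ge s\ge0),\tag{4}$$
with equality when $r=s$. To see this, note that $E\ln(1+(J+1)s)=2\ln h(s)$, by shifting the index of summation. Hence
$$\ln\frac{(1+s)\,h(r/(1+s))}{h(r)}=E\ln\left(1+\frac s{1+Jr}\right)\le E\ln\frac{1+(J+1)s}{1+Js}=\ln h(s).$$

The *score heuristic* is the lazy heuristic which takes the endpoint of smaller score from each active edge, breaking ties by any fixed rule.

**Theorem 3** *The score heuristic for vertex cover has $B_H(n)=O(\beta^n/\sqrt n)$ and ratio 3.*

**Proof:** Consider the potential
$$\Phi=\prod_{v\in C}(1+r_v)\prod_{v\in U}h(r_v).$$
Initially $\Phi=\beta^n$. An active edge with scores $r\ge s$ replaces the factor $h(r)h(s)$ by the left side of (4). Thus $\Phi\le\beta^n$ at all times.

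The inequality $1+r\le\lambda h(r)$ holds at $r=0$ and at $r=\lambda$. By concavity it holds for every score. Hence (2) gives
$$Z_F(\lambda)\le\lambda^{|U|}\Phi\le\lambda^{|U|}\beta^n,$$
and Theorem 2 yields the bound on $B_H(n)$.

For the ratio, note that a vertex has score $\lambda$ exactly when it has no children. A childless vertex can therefore be taken only as the first child of its parent. Let $S$ be a minimum cover. Map each childless vertex of $C\setminus S$ to its parent, and each other vertex of $C\setminus S$ to one of its children. Both maps are injections into $S$, so $|C|\le3|S|$. ∎

Inequality (4) is tight when the two endpoints have identical histories. An adversary who presents only such edges makes the choices of the heuristic irrelevant.

**Theorem 4** *Every deterministic on-line heuristic for vertex cover has $B_H(n)=\Omega(\beta^n/\sqrt n)$. This holds even if the input consists of one tree and isolated vertices.*

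**Proof:** The binomial tree $T_0$ is a single vertex. The tree $T_{i+1}$ is formed by joining the roots of two copies of $T_i$ and making either one the new root.

The adversary can build $T_i$ so that every vertex other than the root is in $C$. Indeed, suppose two such copies of $T_{i-1}$ have been built. After their roots are joined, one of the two is in $C$, and the other is declared the new root.

With initial score $x>0$, the root of $T_i$ has score $s_i=x/(1+ix)$. By (2) and the equality case of (4),
$$Z_{T_i}(x)=h(x)^{2^i}\,\frac{1+s_i}{h(s_i)}.\tag{5}$$

Write $m=\sum_{i\in S}2^i$ in binary, and build disjoint trees $T_i$, $i\in S$, on a set $M$ of $m$ vertices. Next process their roots in decreasing order of $i$. Maintain a *candidate* among the processed roots, such that all the other processed roots are in $C$. The first root is the first candidate. Join each later root to the candidate. One of the two is then in $C$, and the other becomes the candidate.

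The result is a tree $G$ on $M$, all but at most one of whose vertices are in $C$. It remains to check condition 2 of Theorem 1.

Consider a random independent set of the disjoint union of the $T_i$, with parameter $\lambda$. It contains the root of $T_i$ with probability $s_i/(1+s_i)=1/(i+\beta)$, independently for different $i$. Each added edge joins the root of some $T_i$ to the root of a larger tree, and each $i$ occurs in this role at most once. The probability that the set contains an added edge is therefore at most
$$\sum_{i\ge0}\frac1{(i+\beta)(i+1+\beta)}=\frac1\beta .$$
Together with (3) and (5), this gives
$$Z_G(\lambda)\ge(1-1/\beta)\,\beta^m.\tag{6}$$

In the other direction, $s_0=x$ and $s_i\le1/i$ for $i\ge1$. Deleting the added edges and using (3) and (5), we get $Z_G(x)=O(h(x)^m)$ uniformly for $0<x\le e\lambda$.

Let $X$ be a random independent set of $G$, and put $\theta=\lambda h'(\lambda)/h(\lambda)>0$. For $|t|\le1$,
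$$Ee^{t|X|}=\frac{Z_G(\lambda e^t)}{Z_G(\lambda)}=O\!\left(\left(\frac{h(\lambda e^t)}{h(\lambda)}\right)^{m}\right)=O\big(e^{\theta mt+O(mt^2)}\big).$$
Take $t=\pm1/\sqrt m$ and apply Markov's inequality. For a suitable constant $K$, we have $\big||X|-\theta m\big|\le K\sqrt m$ with probability at least $1/2$. By (6), Theorem 1 applies with $u=1$. ∎

### 4.2 Covers with a Prescribed Ratio

For $\rho\ge k\ge2$, consider the equation
$$(1+\lambda)^k-\lambda^k=(1+1/\lambda)^\rho .\tag{7}$$
The left side increases without bound, the right side decreases, and the left side is smaller at $\lambda=1$. So there is a unique solution, and it exceeds 1. In this subsection $\lambda$ is that solution, and $\gamma_{k,\rho}=1+1/\lambda$.

The constant $\gamma_{k,\rho}$ decreases with $\rho$. For $k=2$, equation (7) reads
$$\gamma^\rho(\gamma-1)=\gamma+1 .\tag{8}$$
In particular, $\gamma_{2,2}\approx1.8393$ satisfies $\gamma^3=\gamma^2+\gamma+1$.

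The next construction offers the heuristic a few *decoy* vertices, over and over. Taking them would help its dominance guarantee, but its ratio limits how often it can do so.

**Theorem 5** *Fix $\rho\ge k\ge2$. Every deterministic on-line heuristic of ratio $\rho$ for set cover of frequency $k$ has $B_H(n)=\Omega(\gamma_{k,\rho}^n/\sqrt n)$.*

**Proof:** Suppose that $|C|\le\rho\tau+c_0$ on all inputs. Given $m\le n$, the adversary plays $g=\lfloor(m-c_0-2k)/\rho\rfloor$ phases. Call a vertex *new* if it is outside $C$ and has appeared in no edge.

A phase starts by choosing a set $Q$ of $k$ new vertices. As long as $Q\not\subseteq C$, the adversary presents an edge consisting of $Q\setminus C$ and $k-|Q\setminus C|$ decoys outside $C$. It reuses earlier decoys where possible, and otherwise designates new vertices as decoys. Thus at most $k-1$ decoys are outside $C$ at any time. The first edge of the phase is $Q$ itself. Every edge is active, so $C$ grows at each step.

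The sets $Q\setminus C$ used within one phase are nonempty and nested, so a single vertex covers the whole phase. Hence $\tau\le g$ and $|C|\le\rho g+c_0$ after every edge. The vertices in use outside $C$ are at most $k$ members of the current $Q$ and at most $k-1$ decoys. So at most $m$ vertices are ever used or taken, and all phases can be completed.

Let $M$ be the union of the edges. At the end, at most $k-1$ of its vertices are outside $C$.

Choose a proper subset of each of the $g$ sets $Q$. The union of these subsets is independent, since every edge other than the sets $Q$ contains a decoy. The total weight of these unions is
$$\big((1+\lambda)^k-\lambda^k\big)^g=\gamma_{k,\rho}^{\rho g}=\Omega(\gamma_{k,\rho}^m).$$
When a union is drawn in proportion to its weight, its size is a sum of $g=m/\rho+O(1)$ independent, identically distributed, bounded variables of positive mean. Chebyshev's inequality now gives condition 2 of Theorem 1. ∎

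The matching heuristic takes all $k$ vertices of each active edge. Its active edges are disjoint, so it has ratio $k$.

**Corollary 1** *For fixed $k\ge2$, the matching heuristic has $B_H(n)=\Theta(\gamma_{k,k}^n/\sqrt n)$. No deterministic on-line heuristic of ratio $k$ improves on this by more than a constant factor.*

**Proof:** Only the upper bound remains. Let $F$ consist of $V$ and the $g$ active edges. By (7),
$$Z_F(\lambda)=\gamma_{k,k}^{kg}(1+\lambda)^{|U|}=\gamma_{k,k}^n\lambda^{|U|}.$$
The size of a random independent set of $F$ is a sum of independent variables, one for each active edge and one for each vertex of $U$. At least $n/(k+1)$ of them share one fixed nonconstant distribution. By the local limit theorem, each value of the sum has probability $O(1/\sqrt n)$. Now apply (1). ∎

Solving (8) for $\rho$ shows what the optimal guarantee costs.

**Corollary 2** *If a deterministic on-line heuristic for vertex cover has ratio $\rho$ and $B_H(n)\le(\beta+o(1))^n$, then*
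$$\rho\ge\log_\beta\frac{\beta+1}{\beta-1}>2.16 .$$

For graphs and ratios near 2, the base in Theorem 5 is almost exact.

**Theorem 6** *Let $0<\varepsilon\le1/200$, $D=\lfloor1/(50\varepsilon)\rfloor$ and $\eta=1.4^{1-D}$. There is a deterministic on-line heuristic for vertex cover with ratio $2+\varepsilon$ and*
$$B_H(n)\le2\big((1+\eta)\,\gamma_{2,2+\varepsilon}\big)^n .$$

**Proof:** Write $\gamma=\gamma_{2,2+\varepsilon}$. Then $1+2\lambda=\gamma^{2+\varepsilon}$, $1.19<\lambda<1.25$, and $\eta<0.4$.

The heuristic is lazy and keeps scores as in Section 3. It also keeps a matching of $\mu$ *pairs* and a count $d$ of *sacrifices*, both initially zero. It treats an active edge $uv$ as follows.

1. If both endpoints are unmatched, make them a pair and take either one. The vertex taken is the *tail* of the pair, and the other is its *head*.
2. If both are matched, take the one of smaller score.
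3. If $u$ is unmatched and $v$ is matched, take $u$ provided that $r_u\le\eta$ and $d+1\le\varepsilon\mu$. This is a sacrifice. Otherwise take $v$.

Every vertex taken is matched or sacrificed, so $|C|\le2\mu+d\le(2+\varepsilon)\tau$.

We bound the product (2) pair by pair, using final scores. For a pair with tail $x$ and head $y$, put $r'_y=(1+r_x)r_y$. This equals $\lambda$ divided by the product of $1+r_z$ over the children $z\ne x$ of $y$. The pair contributes
$$(1+r_x)(1+r_y)=1+r_x+r'_y\le1+2\lambda .$$
Call the pair *heavy* if $r_x>1$ and $r'_y>1$, and *light* otherwise. A light pair contributes at most $2+\lambda$.

Let $f$ be the number of unmatched vertices in $U$, so that $n=2\mu+d+f$. Let $s$ be the combined number of light pairs, heads in $U$, and unmatched vertices in $U$ of score below 1. In the product $Z_F(\lambda)\lambda^{-|U|}$, these three kinds of objects save factors of $(2+\lambda)/(1+2\lambda)$, $1/\lambda$ and $2/(1+\lambda)$, respectively. Each factor is less than $0.95$. Hence
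$$Z_F(\lambda)\lambda^{-|U|}\le(1+2\lambda)^\mu(1+\eta)^d\gamma^f\,0.95^s=\gamma^{\,n+\varepsilon\mu-d}(1+\eta)^d\,0.95^s.\tag{9}$$

It remains to bound the unused budget $\varepsilon\mu-d$ in terms of $s$. Call an application of rule 3 a *refusal* if $r_u\le\eta$ but $d+1>\varepsilon\mu$. Call the steps after the last refusal *late*; if there is no refusal, all steps are late. Let $\mu'$ and $d'$ count the late pairs and late sacrifices. Then
$$\varepsilon\mu-d<1+\varepsilon\mu'-d'.$$

Consider a heavy late pair whose head $y$ is eventually taken, and let $u$ be the parent of $y$. We have $r_y>1/(1+\lambda)>0.4$, so taking $y$ divides the score of $u$ by more than $1.4$. This has two consequences.

First, $\lambda/1.4<1$. If $u$ is matched at the end, its pair is therefore light. Otherwise $u$ has final score below 1, and it either remains in $U$ or is sacrificed in a late step. So there are at most $2s+d'$ possible parents $u$.

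Second, the score of $u$ exceeded $\eta$ just before $y$ was taken. Under rule 2 it was at least $r_y$, and under rule 3 the step was not a refusal. Since scores start below $1.4$ and $\eta=1.4^{1-D}$, each $u$ is the parent of at most $D$ such heads.

Every other late pair is light or has its head in $U$. Thus
$$\mu'\le s+D(2s+d')\le3D(s+d').$$
As $3D\varepsilon\le0.06$, we obtain $\varepsilon\mu-d<1+0.06s$. Finally, $\gamma<2$ and $2^{0.06}\cdot0.95<1$. So (9) is at most $2\gamma^n(1+\eta)^n$, and (1) completes the proof. ∎

By Theorems 5 and 6, the best base at ratio $2+\varepsilon$ is within $e^{-\Omega(1/\varepsilon)}$ of $\gamma_{2,2+\varepsilon}$. Differentiating (8) shows that it falls from $1.8393$ with initial slope approximately $-0.316$.

### 4.3 Set Cover of Large Frequency

For $\rho=k$, equation (7) becomes $(\gamma-1)^k+\gamma^{-k}=1$. Evaluating (7) at $\lambda=1.25$ shows that $\gamma_{k,k}>1.8$, and it follows that
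$$\gamma_{k,k}=2-(1+o_k(1))\,2^{-k}/k .$$
Without a restriction on the ratio, the factor $1/k$ can be improved to $1/2$, and no further.

We use Harris's inequality [8]. For a uniformly random subset of a finite set, two decreasing events are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated. We also use Hoeffding's bound: the subsets of $V$ of size at least $(1/2+1/k)n$ form a fraction at most $e^{-2n/k^2}$ of all subsets, as do those of size at most $(1/2-1/k)n$.

**Theorem 7** *For set cover of frequency $k$, with $k$ large and $n$ sufficiently large in terms of $k$, the minimum of $B_H(n)$ over deterministic on-line heuristics is*
$$\big(2-(1+o_k(1))\,2^{-k-1}\big)^n .$$

**Proof:** Let $X$ be a uniformly random subset of $V$. Given edges $e_1,\dots,e_\ell$, let $A_t$ be the event $e_t\subseteq X$. Let $N_t$ be the event that none of $A_1,\dots,A_{t-1}$ occurs. The fraction of subsets which cover these edges is
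$$\prod_{t=1}^\ell\big(1-P(A_t\mid N_t)\big).\tag{10}$$

*The lower bound.* Put $\ell=\lceil(1/2+1/k)n\rceil$, and start with any edge $e_1$. After presenting $e_t$, the adversary picks $v_t\in e_t\cap C$. It forms $e_{t+1}$ by replacing $v_t$ with a vertex that has appeared in no edge. The $v_t$ are distinct, so finally $|C|\ge\ell$.

Let $t\ge2$ and $v=v_{t-1}$. If $A_t$ and $N_t$ both occur, then $v\notin X$. By Harris's inequality,
$$P(A_t\mid N_t)\le2^{-k}P(v\notin X\mid N_t).$$
Given $N_t$ and $X\setminus\{v\}$, the vertex $v$ is in $X$ with probability $1/2$, unless some earlier edge through $v$ has its other $k-1$ vertices in $X$. For each such edge, this exception has probability at most $2^{1-k}$ given $N_t$, again by Harris's inequality. Therefore
$$P(A_t\mid N_t)\le2^{-k}\big(1/2+2^{-k}\deg v_{t-1}\big).$$

The degrees sum to $k\ell$, and every $P(A_t\mid N_t)$ is at most $2^{-k}$. So (10) is at least $\exp(-(1+o_k(1))2^{-k-2}n)$. By Hoeffding's bound, only a negligible share of these covers have size at least $\ell$. All the others beat $C$, which gives the lower bound.

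*The upper bound.* We describe a lazy heuristic. Let $e_1,\dots,e_\ell$ be its active edges and $v_t$ the vertex taken from $e_t$. Put $w=\lceil4\log_2k\rceil$. For $s<t$, let $\delta_{st}=|e_s\setminus e_t|$, and define
$$W_t=\sum_{s<t:\ w<\delta_{st}<k}2^{-\delta_{st}} .$$
At step $t$, the heuristic applies the first of the following cases that holds.

Case I: $W_t>1/k$. Every edge counted in $W_t$ meets $e_t$. Take a vertex of $e_t$ such that the edges through it contribute at least $1/k^2$ to $W_t$.

Case II: some vertex of $e_t$ lies in every earlier edge with $\delta_{st}\le2w$. Take such a vertex, and call the step *regular*.

Case III: otherwise. Each earlier edge with $\delta_{st}\le2w$ misses at most $2w\le k/2$ vertices of $e_t$, and together they miss every vertex of $e_t$. So there are at least $k/(2w)$ such edges, and some vertex of $e_t$ lies in at least half of them. Take such a vertex.

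We first show that almost all steps are regular. Say that step $t$ *hits* an earlier edge $e_s$ if $v_t\in e_s$. Since $e_t$ avoids all vertices taken before it, the $j$th hit of $e_s$ has $\delta_{st}\ge j$.

Over all its hits, an edge therefore contributes at most $\sum_{j\ge1}2^{-\max(j,w)}=(w+1)2^{-w}$ to the sums $W_t$. Hence Case I occurs at most $k^2(w+1)2^{-w}\ell\le(w+1)\ell/k^2$ times. Similarly, an edge is hit at most $2w$ times with $\delta_{st}\le2w$, so Case III occurs at most $8w^2\ell/k$ times. Altogether, $O(w^2\ell/k)$ steps are irregular.

Let $S_t=\{s<t:\delta_{st}\le w\}$. Call step $t$ *good* if it is regular and all steps in $S_t$ are regular. A regular step $t$ hits $e_s$ for every $s\in S_t$, so each $s$ belongs to $S_t$ for at most $w$ regular steps $t$. Thus all but $O(w^3\ell/k)=o_k(1)\ell$ steps are good.

Fix a good step $t$. If $S_t$ is nonempty, let $q$ be its largest member. Every other $s\in S_t$ has $\delta_{sq}\le2w$. Since $q$ is regular, $v_q$ lies in every $e_s$ with $s\in S_t$. Also $v_q\notin e_t$. So, given $A_t$, the probability that one of these edges lies in $X$ is at most $1/2$. For the other earlier edges meeting $e_t$, the corresponding probability is at most $W_t\le1/k$.

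Write $N_t=N'\cap N''$, where $N'$ concerns the earlier edges meeting $e_t$ and $N''$ those disjoint from it. The events $A_t$ and $N''$ are independent. As in [4], applying Harris's inequality to $X\setminus e_t$ gives
$$P(A_t\mid N_t)\ge P(A_t\cap N'\mid N'')\ge2^{-k}P(N'\mid A_t)\ge2^{-k}\left(\frac12-\frac1k\right).$$

If $\ell\ge(1/2-1/k)n$, then (10) is at most $\exp(-(1-o_k(1))2^{-k-2}n)$. Otherwise, Hoeffding's bound shows that an even smaller fraction of all subsets are smaller than $C$. In both cases, at most $\big(2-(1-o_k(1))2^{-k-1}\big)^n$ covers beat $C$. ∎
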